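# Consistency Alone Forces the Discriminative Posterior Unless the Likelihood Factorizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Puolamäki, Salojärvi, Savia and Kaski derived the discriminative posterior from an axiom that makes the posterior rank every pair of parameters correctly under every true distribution. We ask only that it find the best parameter, and only when the model is almost correct. For regular analytic classifiers satisfying two conditions on the covariates, we determine all multiplicative posteriors with this property. They are obtained by splitting the likelihood into factors with separate parameters and raising each factor to a positive power. We also show that no such splitting exists when the class probabilities are free parameters. Consistency then forces the discriminative posterior, up to one exponent, even in singular models such as mixtures and neural networks.

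## 1 Introduction

When a model family is incorrect, the ordinary posterior need not converge to the parameter that best predicts a class $y$ from a covariate $z$. The supervised, or discriminative, posterior [2] corrects this by using the conditional likelihood. Puolamäki et al. [1, Proposition 2.1] showed that, up to an exponent, it is the only smooth multiplicative posterior that asymptotically orders all parameters by their conditional Kullback–Leibler divergence from the truth.

The ordering axiom is strong. It prescribes comparisons between parameters that both have vanishing posterior mass, and it does so for truths arbitrarily far from the model. Later work does not remove this requirement. Salojärvi et al. [3] derive multiplicativity from other axioms but keep the ordering. The derivations of loss-based posteriors in [4, 5] take the loss as given.

A second line of research asks which losses have a prescribed minimizer. Osband's principle [6], as developed by Fissler and Ziegel [7], says that the gradients of two such losses differ by a matrix field subject to an integrability condition. Solving that condition is a separate problem for each target. For correctly specified regression models there are in general many consistent losses [8]. The closest uniqueness theorem we know is that of Navas [9]: within the regularity class of Osband's principle, the Fisher–Rao Fréchet mean has essentially one consistent loss.

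We solve the integrability condition for the best parameter of an incorrect classifier, with any number of classes, including the cases where the solution is not unique. This weakens the axioms of [1] in three ways. Ordering is replaced by consistency, all truths by truths arbitrarily near the family, and smoothness of the update by continuity. In exchange we need conditions on the family, and Section 3.4 shows that the two main ones cannot be dropped.

## 2 Theory

### 2.1 The Model is Analytic and the Data are Discrete

Let $Y$ be a finite set of at least two classes. Let $\Omega\subseteq\mathbb R^m$ and $\Theta\subseteq\mathbb R^r$ be connected open sets, and let $p(y|z,\theta)$ be positive and real analytic on $\Omega\times\Theta$. It may be the conditional distribution of a joint model.

As in [1], the data space is finite: $X=Y\times Z$ with $Z\subset\Omega$ finite. We write $\ell_{y,z}(\theta)=\log p(y|z,\theta)$, and $\ell(\theta)\in\mathbb R^X$ for the vector of these values on $X$. The Fisher information at $z\in\Omega$ is

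$$I_z(u,v)=\sum_y p(y|z,\theta)\,\partial_u\ell_{y,z}\,\partial_v\ell_{y,z}=-\sum_y p(y|z,\theta)\,\partial_u\partial_v\ell_{y,z}.\tag{1}$$

Its null space $N_z$ consists of the parameter directions that do not change the prediction at $z$ to first order. Our two conditions on the covariates are the following.

- The set $Z$ is **rich** if, at every $\theta$, each linear combination of first and second $\theta$-derivatives of $\log p$ that vanishes on $Y\times Z$ also vanishes on $Y\times\Omega$. The coefficients are independent of $(y,z)$.
- The model is **diverse** at $\theta$ if the spaces $N_z$, $z\in O$, span $\mathbb R^r$ for every nonempty open $O\subseteq\Omega$.

Diversity says that no component of the parameter can be read off, to first order, from the prediction at each single point of $O$. Section 3 shows that almost every sufficiently large $Z$ is rich and that standard classifiers are diverse.

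The family is **regular** if $\Theta$ is simply connected and $\ell:\Theta\to\mathbb R^X$ is an embedding. A **factorization** of a regular family is an identity

$$p(y|z,\theta)=f_1(x,\theta)\cdots f_k(x,\theta),\qquad x=(y,z)\in X,\tag{2}$$

with positive analytic factors that have separate parameters. This means that near each point there are analytic coordinates, divided into nonempty blocks $t_1,\dots,t_k$, such that $f_i$ depends only on $t_i$. The factorization with $k=1$ is always available.

### 2.2 Only the Best Parameter is Prescribed

For a distribution $P$ on $X$ and a conditional distribution $q$, put

$$K(P,q)=\sum_{y,z}P(y,z)\log\frac{P(y|z)}{q(y|z)}.$$

We write $K(P,\theta)$ when $q=p(\cdot|\cdot,\theta)$. A *best parameter* minimizes $K(P,\theta)$, or equivalently maximizes $P\cdot\ell(\theta)$.

Fix a prior with a positive continuous density $\pi$. Let $Q(\cdot|D)$ denote the posterior, and let $D_n$ be the first $n$ terms of an i.i.d. sequence from $P$. We call $Q$ **consistent at $P$** if the following hold almost surely.

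- (a) For every $\varepsilon>0$, the posterior mass of $\{\theta:K(P,\theta)<\inf K(P,\cdot)+\varepsilon\}$ tends to one.
- (b) For every neighborhood $B$ of a best parameter, $n^{-1}\log Q(B|D_n)\to0$.

Part (b) prevents the posterior from discarding one of several equally good parameters exponentially fast. It follows from (a) when the sets in (a) shrink to a point, as they do for regular families and almost correct models.

A **test set** is an open set of strictly positive distributions on $X$ that contains, for each $\theta$, some distribution with conditional $p(\cdot|\cdot,\theta)$. An arbitrarily thin neighborhood of a positive joint model family is an example.

### 2.3 Posterior Distribution

Our axioms are the following.

1. With no data, $Q$ is the prior.
2. $Q(d\theta|D)\propto\pi(\theta)\prod_{x\in D}h(x,\theta)\,d\theta$, where $h$ is positive and continuous in $\theta$ and the normalizing constants are finite.
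3. $Q$ is consistent at every distribution in some test set.

**Proposition 2.1** *Let the family be regular and diverse at every $\theta$, and let $Z$ be rich. Then $Q$ satisfies axioms 1–3 if and only if*

$$Q(d\theta|D)\propto\pi(\theta)\prod_{x\in D}\prod_{i=1}^k f_i(x,\theta)^{A_i}\,d\theta\tag{3}$$

*for some factorization (2) and constants $A_i>0$. One can take $k\le|Y|-1$. In particular, the axioms force*

$$Q(d\theta|D)\propto\pi(\theta)\prod_{(y,z)\in D}p(y|z,\theta)^A\,d\theta,\qquad A>0,\tag{4}$$

*exactly when there is no factorization with $k\ge2$.*

A model has **free class weights** if $\theta=(b,\theta')\in\mathbb R^Y\times\Theta'$ and

$$p(y|z,\theta)\propto\exp\{b_y+s_y(z,\theta')\}\tag{5}$$

with analytic $s_y$. A generative classifier with free class probabilities has this form, with $s_y=\log p(z|y,\theta')$.

A model is **tame** if $\Omega$, $\Theta$ and $p$ are definable in an o-minimal expansion of the real field. By Wilkie's theorem [15], this includes all models specified by finitely many arithmetic operations, exponentials, logarithms and inequalities.

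**Proposition 2.2** *Let the model be tame, have free class weights, and be diverse on a dense subset of $\Theta$. Let $Z$ be rich. Then $Q$ satisfies axioms 1–3 if and only if it has the form (4). The family need not be regular or identifiable.*

Consistency cannot determine $A$. The separate normalization used in [1] sets $A=1$.

We derive both results from four propositions, whose proofs are in Appendix A. Write $g(\theta)=(\log h(x,\theta))_{x\in X}$. The first step is a standard concentration argument of the kind introduced by Berk [10].

**Proposition 2.3** *Assume axiom 2 and let $P$ be strictly positive. If (b) holds, every best parameter maximizes $P\cdot g$. Conversely, suppose that $g$ is bounded above, that every best parameter maximizes $P\cdot g$, and that for each $\varepsilon>0$*

$$\sup\{P\cdot g(\theta):K(P,\theta)\ge\inf K(P,\cdot)+\varepsilon\}<\sup_\Theta P\cdot g.\tag{6}$$

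*Then $Q$ is consistent at $P$.*

In particular, (4) is consistent at every strictly positive $P$.

Let $d$ be the maximal rank of $D\ell$. Call $\theta_0$ a *smooth point* if the rank there is $d$ and $\ell$ maps every neighborhood of $\theta_0$ onto a neighborhood of $\ell(\theta_0)$ in $\ell(\Theta)$. Near such a point there are analytic coordinates $(t,s)$, $t\in\mathbb R^d$, in which $\ell$ is an embedding of $t$ and does not depend on $s$. If $Z$ is rich, $\ell_x$ is independent of $s$ for all $x\in Y\times\Omega$. We then regard $I_z$ and $N_z$ as objects on $\mathbb R^d$, and diversity keeps its meaning.

**Proposition 2.4** *Assume axioms 1–3. Let $Z$ be rich, and let the model be diverse throughout a neighborhood of a smooth point. Near that point, $g$ is an analytic function of $t$ alone, and*

$$dg_x=d\ell_x\circ H\tag{7}$$

*for an analytic $d\times d$ matrix field $H(t)$. The forms $d\ell_x\circ H$ are closed for all $x\in Y\times\Omega$. The matrix $H$ is self-adjoint for every $I_z$ and is diagonalizable with nonnegative eigenvalues.*

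Equation (7) is Osband's principle [6, 7], obtained here without assuming that $g$ is differentiable. The main step is to solve it.

**Proposition 2.5** *In the setting of Proposition 2.4, the distinct eigenvalues $\lambda_1,\dots,\lambda_k$ of $H$ are constant, and $k\le|Y|-1$. There are local analytic coordinates $(t_1,\dots,t_k)$ whose blocks of coordinate directions are the eigenspaces. In these coordinates, $\ell_x=\sum_i\ell^i_x(t_i)$ for all $x\in Y\times\Omega$.*

**Proposition 2.6** *If in addition the class weights are free, then $k=1$.*

**Proof of Proposition 2.1** Assume the axioms. Every point is smooth and $d=r$, so (7) defines $H$ on all of $\Theta$, with constant eigenvalues. Let $\Pi_i$ be its spectral projections. By Proposition 2.5 the forms $d\ell\circ\Pi_i$ are closed. Since $\Theta$ is simply connected, they have potentials $\ell^i$, which we choose to sum to $\ell$. Then $f_i=\exp\ell^i$ is a factorization, and (3) holds with $A_i=\lambda_i\ge0$.

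To see that $A_i>0$, take $P_0$ in the test set with conditional $p(\cdot|\cdot,\theta_0)$. By (a), Pinsker's inequality and regularity, the posterior concentrates at $\theta_0$. If $A_i=0$, then $g$ is locally independent of $t_i$. A small coordinate box around $\theta_0$ and a disjoint translate in a $t_i$-direction would have posterior masses with bounded ratio, which contradicts concentration.

Conversely, assume (3), so that we may take $g=\sum_i A_i\log f_i$. Fix $\theta_0$ and any positive $P_0$ with conditional $p(\cdot|\cdot,\theta_0)$. Define

$$q_i(\theta)=f_i(\theta)\prod_{j\ne i}f_j(\theta_0).$$

Near $\theta_0$ this is a member of the family, so it sums to one over $y$. By analyticity it does so for all $\theta$. Hence each $f_i$ is bounded, $g$ is bounded above, and

$$P\cdot\big(g(\theta_0)-g(\theta)\big)=\sum_iA_i\big[K(P,q_i(\theta))-K(P,\theta_0)\big].\tag{8}$$

In block coordinates, the Hessians of $P_0\cdot\ell$ and $P_0\cdot g$ at $\theta_0$ are block diagonal and negative definite. Choose a compact box $B$ around $\theta_0$ on which $P\cdot\ell$ and $P\cdot g$ are strictly concave for all $P$ near $P_0$.

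Suppose that $P$ is close to $P_0$ and that (8) is at most a small $\eta>0$. Then every $K(P,q_i(\theta))$ is small. By Pinsker's inequality each $f_i(\theta)$ is close to $f_i(\theta_0)$, so regularity puts $\theta$ in the interior of $B$. Thus $P\cdot g<P\cdot g(\theta_0)-\eta$ outside that interior. The same holds for $\ell$, which is the case $A_i=1$.

Both functions therefore have unique maximizers, inside $B$. Their stationarity equations agree block by block, so the maximizers coincide. Compactness of $B$ gives (6), and Proposition 2.3 gives consistency near $P_0$. The union of these neighborhoods is a test set.

Finally, the posterior after one observation $x$ determines $g_x$ up to a constant. If $k\ge2$, unequal exponents give a nonscalar $H$ and hence a posterior different from (4). □

**Proof of Proposition 2.2** Only necessity remains. We use the following facts about definable sets [16, Chapters 3, 4 and 7]. They have finitely many connected components and are finite disjoint unions of $C^1$ cells. The frontier $\overline C\setminus C$ of a nonempty definable set $C$ has smaller dimension than $C$. The image of an open set under a definable $C^1$ map has dimension equal to the maximal rank of the map.

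Decompose $\ell(\Theta)$ into cells. Let $E$ be the closure of the union of the cells of dimension below $d$ and the frontiers of the other cells. Then $\dim E<d$, and near any of its points outside $E$ the set $\ell(\Theta)$ is a single $d$-dimensional cell. Hence every $\theta$ of rank $d$ with $\ell(\theta)\notin E$ is a smooth point. These points form an open dense set, because the rank is $d$ on an open dense set and a map of rank $d$ cannot send an open set into $E$.

The set where the model is diverse is definable and dense, so its interior is dense. Propositions 2.4–2.6 therefore apply on a definable open dense set. On each of its finitely many components, $g=a\ell+c$ with constant $a\ge0$ and $c\in\mathbb R^X$.

By continuity, $\Theta$ is covered by finitely many closed sets $F_j=\{g=a_j\ell+c_j\}$ with distinct pairs $(a_j,c_j)$. On an intersection of two of them, $(a_i-a_j)\ell=c_j-c_i$. Each intersection therefore lies in one fiber of $\ell$.

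We claim that fibers have codimension at least two. First, $d\ge2$. Otherwise each $N_z$, being a proper subspace that contains $\ker D\ell$ by richness, would equal $\ker D\ell$, contrary to diversity. Next, a fiber lies in a hypersurface $\{\ell_{1,z}-\ell_{2,z}=\text{const}\}$, for two classes $1,2$ and a fixed $z\in Z$. Solving for $b_1$ shows that this hypersurface is a connected analytic graph. If $\ell$ were constant on it, varying $b_1$ in (5) would show that $\ell(\Theta)$ is a curve. So the fiber is a proper analytic subset of the hypersurface, which proves the claim.

Removing the finitely many fibers that contain the intersections leaves a connected dense set, on which the $F_j$ are disjoint. Thus one $F_j$ equals $\Theta$. Its exponent is positive, since a posterior that always equals the prior violates (a). □

## 3 Practice

### 3.1 Almost every discretization is rich

Almost every choice of $N>r(r+5)/2$ points of $\Omega$ is rich, and so is every finite set containing a rich one. The proof is a dimension count of the type used by Sontag [17].

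Fix $y$ and write a combination of derivatives as $F(\omega,z)$. Here $\omega$ collects $\theta$ and the coefficients, so it has $r(r+5)/2$ coordinates. Suppose $F(\omega,\cdot)$ is not identically zero but vanishes at $z_1,\dots,z_N$. By analyticity, at each $z_j$ some derivative $\partial_z^{\alpha_j}F$ vanishes and has nonzero $z$-gradient. For fixed multi-indices $\alpha_j$, these conditions define a manifold of codimension $N$ in the variables $(\omega,z_1,\dots,z_N)$. Its dimension is below $Nm$, so its projection to $\Omega^N$ is a null set. There are only countably many choices of $y$ and the $\alpha_j$.

### 3.2 Classifiers with free class weights

In (5), the covectors that annihilate $N_z$ are $\sum_y\kappa_y\,(db_y+ds_y(z,\cdot))$ with $\sum_y\kappa_y=0$. Diversity therefore fails only if $\sum_y\kappa_y\,ds_y(z,\cdot)$ is independent of $z$ for some such $\kappa\ne0$. This is impossible if each class has a parameter direction that changes only its own $s_y$, with a derivative that is not constant in $z$.

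For rich $Z$, Proposition 2.2 thus covers softmax regression and Gaussian and Gaussian mixture classifiers with free means, whether or not covariances are shared. It also covers softmax networks with tanh, logistic or softplus units. There the output weights supply the required directions on a dense set of parameters.

**Example: Mixture of Unigrams.** The document model of [1] has

$$e^{s_y(z)}=\sum_{j\in\mathcal C_y}w_j\prod_v\alpha_{jv}^{z_v},$$

with at least two words $v$ and any number of components per class. Take $\Omega=\mathbb R^m$. Increasing the probability of word $v$ in the components of class $y$ changes $s_y$ at $z=e_v$ but not at $z=0$, so the model is diverse.

After clearing positive denominators, a combination of first and second derivatives of $\log p$ is a sum of at most $M$ real exponentials in $z$, each multiplied by a polynomial of degree at most two. The bound $M$ does not depend on $\theta$. In one variable a nonzero sum of this kind has fewer than $3M$ real zeros, by Rolle's theorem. Applying this one variable at a time shows that the grid $\{0,\dots,3M-1\}^m$ is rich. Consistency therefore forces (4) once $Z$ contains all count vectors up to a sufficiently large length.

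### 3.3 Classifiers that factorize

With two classes, every regular family with $r\ge2$ is diverse. Otherwise the gradients of the log odds would be parallel for all $z$ in an open set, and hence for all $z$. Since $k\le|Y|-1=1$, the axioms force (4) whenever $Z$ is rich.

With more classes the bound on $k$ is attained. Consider a classifier that goes through the classes in order and decides whether to stop at each by a separate logistic regression with intercept. It has $|Y|-1$ factors, and each decision may have its own exponent.

Factorizations need not come from such a hierarchy. Let $u(z)$ and $v(z)$ be probabilities given by two separate logistic regressions with intercepts. The classical elliptic coordinates on the simplex give the three-class model

$$p(\cdot|z)=\Big(\tfrac12(1-u)(1+v),\ uv,\ \tfrac12(1+u)(1-v)\Big).$$

Its two factors are $(1-u,\,u,\,1+u)$ and $\big(\tfrac{1+v}2,\,v,\,\tfrac{1-v}2\big)$.

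### 3.4 Neither covariate condition can be dropped

The one-parameter model $p(1|z,\theta)=1/(1+e^{-\theta z})$, $z>0$, is regular but not diverse. For any continuous $w:\mathbb R\to[1,2]$, define $g$ by $g'=w\ell'$. Each $\ell_x$ is monotone and bounded above, so $g$ is bounded above. Also $P\cdot g'$ has the sign of $P\cdot\ell'$. Proposition 2.3 gives consistency at every positive $P$, although (3) fails for nonconstant $w$.

Logistic regression with an intercept and one covariate is diverse. On a set $Z$ of two points it is regular and fits every positive conditional distribution. Adding the proper Brier score, $g_{y,z}=\ell_{y,z}-(1-p(y|z,\theta))^2$, therefore preserves consistency. Now $dg_x=(1+2p(1-p))\,d\ell_x$ with $p=p(y|z,\theta)$. The eigenvalues of $H$ are not constant, so (3) fails without richness.

## 4 Discussion

For the families considered here, the ordering axiom of [1] does only one thing beyond consistency: it makes the exponents of separate likelihood factors equal. With free class weights there is a single factor, so the ordering of all parameters under all truths follows from consistency near the model.

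We have not classified the consistent posteriors of families that are not diverse. These include models without covariates, and Section 3.4 shows that the answer can then involve arbitrary functions.

## A Appendix: Proofs

### A.1 Consistency is a statement about maximizers

**Proof of Proposition 2.3** Let $P_n$ be the empirical distribution. It converges to $P$ almost surely, and the posterior density is proportional to $\pi e^{nP_n\cdot g}$.

Suppose $P\cdot g(\theta')>P\cdot g(\theta^*)$. There are small balls $B\ni\theta^*$ and $B'\ni\theta'$ and an $\varepsilon>0$ such that eventually $\inf_{B'}P_n\cdot g\ge\sup_BP_n\cdot g+\varepsilon$. Then $Q(B|D_n)\le Ce^{-n\varepsilon}$, so (b) shows that $\theta^*$ is not a best parameter.

For the converse, subtract a constant to make $g\le0$. For every $\delta>0$, eventually

$$(1+\delta)P\cdot g\le P_n\cdot g\le(1-\delta)P\cdot g$$

on all of $\Theta$. Hence the upper limit of $n^{-1}\log\int_B\pi e^{nP_n\cdot g}$ is at most $\sup_BP\cdot g$ for every Borel set $B$. For nonempty open $B$ the sequence converges to this supremum, since $g$ is continuous and $\pi>0$. Comparing with $B=\Theta$ gives (a) and (b). □

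### A.2 A consistent update is analytic

**Proof of Proposition 2.4** Let the smooth point be $\theta_0=(t_0,s_0)$. Take $P_0$ in the test set with conditional $p(\cdot|\cdot,\theta_0)$, and let $\mu$ be its marginal on $Z$. Put $q_{y,z}(t)=\mu(z)p(y|z,t)$ and $I=\sum_{z\in Z}\mu(z)I_z$. The form $I$ is positive definite, and $\partial_iq\cdot\partial_j\ell=I_{ij}$.

*Stationary points are best parameters.* The Hessian of $P_0\cdot\ell$ at $t_0$ is $-I$. So $P\cdot\ell$ is strictly concave on a fixed ball $B$ around $t_0$ for all $P$ near $P_0$. If $P$ is close enough to $P_0$, any $\theta$ with $K(P,\theta)\le K(P,\theta_0)$ has $\ell(\theta)$ close to $\ell(\theta_0)$, by Pinsker's inequality. Then $\ell(\theta)\in\ell(B)$, since the point is smooth.

It follows that if $t\in B$ and $P\cdot D\ell(t)=0$, every $(t,s)$ is a best parameter. By Proposition 2.3 it maximizes $P\cdot g$. This is unaffected by rescaling $P$, so $P$ need not be normalized.

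*An envelope identity.* We use the usual envelope argument; see [11]. Let $\nu(t)$ run through an analytic frame of the orthogonal complement of the range of $D\ell(t)$. Put $P(t)=q(t)+\varepsilon\nu(t)$, with $\varepsilon\ge0$ small and $t$ near $t_0$. Then $(t,s)$ maximizes $P(t)\cdot g$. Hence $\phi(t)=P(t)\cdot g(t,s)$ does not depend on $s$, and

$$(P(t')-P(t))\cdot g(t,s)\le\phi(t')-\phi(t)\le(P(t')-P(t))\cdot g(t',s).$$

Continuity of $g$ gives $\partial_i\phi=\partial_iP\cdot g$. Subtracting the case $\varepsilon=0$ gives $\partial_i(\nu\cdot g)=\partial_i\nu\cdot g$.

Both $\nu\cdot g$ and $\partial_iq\cdot g$ are independent of $s$. The vectors $\nu$ and $\partial_iq$ span $\mathbb R^X$ because $I$ is nonsingular, so $g$ is independent of $s$. In the sense of distributions,

$$\nu\cdot\partial_ig=0,\qquad\partial_i\nu\cdot\partial_jg-\partial_j\nu\cdot\partial_ig=0,\tag{9}$$

where the second equation comes from cross-differentiating the first.

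*The system (9) is elliptic.* Suppose its symbol at a real covector $\xi\ne0$ annihilates $\gamma\in\mathbb R^X$. The first equations give $\gamma=\partial_v\ell$ for some $v$. We have $\partial_i\nu\cdot\partial_v\ell=-\nu\cdot\partial_i\partial_v\ell$. The second equations therefore give $\nu\cdot\partial_w\partial_v\ell=0$ for all $\nu$ and all $w\in\ker\xi$.

For each such $w$ there is thus a vector $u$ with $\partial_w\partial_v\ell=\partial_u\ell$ at the point considered. By richness this holds on $Y\times\Omega$. Averaging over $y$ and using (1) gives $I_z(v,w)=0$ for all $z$. Hence $I_z(v,\cdot)$ is always a multiple of $\xi$. If $v\ne0$, the multiple is nonzero on a nonempty open set of $z$. There $\xi$ annihilates $N_z$, contrary to diversity. So $\gamma=0$.

Write (9) as $Lg=0$. Since the symbol of $L$ is injective, $L^*L$ is a square elliptic system with analytic coefficients. Its distribution solutions are smooth by interior elliptic regularity, and smooth solutions of such a system are analytic [18]. Thus $g$ is analytic, and the first equation of (9) gives (7).

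*Properties of $H$.* At each $t$, the components of $d(d\ell_x\circ H)$ are linear combinations of first and second derivatives of $\ell_x$. They vanish on $X$, and hence on $Y\times\Omega$. We use (7) to define $g_x$ locally for all these $x$.

For every $z$ we have $\sum_yp(y|z,t)\,dg_{y,z}=0$. The exterior derivative of this identity says that $I_z(Hu,v)=I_z(u,Hv)$. So $H$ is self-adjoint for $I$ and is diagonalizable over the reals. The Hessian of $q(t)\cdot g$ at its maximizer $t$ is $-I(\cdot,H\cdot)$, so the eigenvalues are nonnegative. □

### A.3 Distinct eigenvalues split the likelihood

Geometrically, (7) makes $g$ a Combescure transform of $\ell$ [12]. The bracket calculations below follow the standard treatment of eigenspaces of Codazzi tensors, as in [13]. Such eigenspaces need not form a product in general. Here the variation of the covariate forces them to.

**Proof of Proposition 2.5** Work on a ball $B$ where Proposition 2.4 holds. For $v\ne0$ the function $z\mapsto I_z(v,v)$ is analytic and not identically zero, so it is positive on a dense open set. We can therefore choose balls $O\subseteq\Omega$ and $B_1\subseteq B$ such that on $O\times B_1$:

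- $I_z$ has constant rank $\rho$;
- the eigenvalues $\lambda_i$ of $H$ have constant multiplicities;
- no eigenspace $E_i$ is contained in $N_z$.

Since $H$ is self-adjoint for $I_z$, it preserves $N_z$, and the $E_i$ are $I_z$-orthogonal. Hence $k\le\rho\le|Y|-1$.

*Step 1: the eigenvalues are constant.* Fix $z\in O$. Choose local coordinates $(\tau,\sigma)$ on $B_1$ in which $\ell_{\cdot,z}$ is an immersion of $\tau\in\mathbb R^\rho$ and does not depend on $\sigma$. The $\sigma$-directions form $N_z$. Since $H$ preserves $N_z$, the function $g_{\cdot,z}$ also depends only on $\tau$.

Let $H_z$ be the map induced by $H$ on $\mathbb R^d/N_z$. It is determined by $D_\tau g_{\cdot,z}=D_\tau\ell_{\cdot,z}\,H_z$, so it depends only on $\tau$. Each $\lambda_i$ is continuous and is an eigenvalue of $H_z$. Therefore $d\lambda_i$ annihilates $N_z$.

This holds for all $z\in O$, so diversity gives $d\lambda_i=0$ on $B_1$. By analyticity the characteristic polynomial of $H$ is constant on $B$. The spectral projections $\Pi_i$ are thus fixed polynomials in $H$.

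*Step 2: a linear relation between brackets.* Let $U$ and $V$ be vector fields in $E_i$ and $E_j$. Evaluating $d(d\ell_x\circ H)=0$ on them gives

$$(\lambda_j-\lambda_i)\,UV\ell_x=\big((H-\lambda_i)[U,V]\big)\ell_x.\tag{10}$$

For $i=j$ this shows that $[U,V]\in E_i$.

Now take any three distinct eigenvalues, numbered $1,2,3$, and fields $U_i$ in $E_i$. Fix $z\in O$. For a permutation $(i,j,l)$ of $(1,2,3)$, put

$$a_l=\frac{(\lambda_l-\lambda_i)(\lambda_l-\lambda_j)}{\lambda_j-\lambda_i}\,I_z([U_i,U_j],U_l).$$

This is unchanged when $i$ and $j$ are swapped. The vector $\Pi_l[U_i,U_j]$ depends only on the values of the two fields at the point. So each $a_l$ is a trilinear form on $E_1\times E_2\times E_3$.

Let $\mathbb E$ denote the mean under $p(\cdot|z,t)$, and put $T=\mathbb E[(U_1\ell)(U_2\ell)(U_3\ell)]$. By (10),

$$\mathbb E[(U_iU_j\ell)(U_l\ell)]=\frac{a_l}{\lambda_l-\lambda_j}.$$

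Differentiating $I_z(U_j,U_l)=0$ along $U_i$ therefore gives $(a_l-a_j)/(\lambda_l-\lambda_j)+T=0$. Thus $a_l+\lambda_lT$ is the same for all three indices, and

$$(\lambda_2-\lambda_3)a_1+(\lambda_3-\lambda_1)a_2+(\lambda_1-\lambda_2)a_3=0.\tag{11}$$

*Step 3: the three forms are orthogonal.* By Step 1, the form $\omega=d\ell_{y,z}\circ\Pi_l$ involves only $\tau$ and $d\tau$. It also satisfies $d\omega(U_i,U_j)=-\omega([U_i,U_j])$. Consequently, at any point of $B_1$,

$$\Pi_l[U_i,U_j]\in N_z\quad\text{if }U_i\in N_z\text{ or }U_j\in N_z\text{ at that point}.\tag{12}$$

So the $a_l$ descend to the spaces $E_i/(E_i\cap N_z)$, on which $I_z$ is an inner product.

Fix $t\in B_1$. If a linear map $C$ preserves every $N_z$, $z\in O$, let $\operatorname{tr}_zC$ be its trace on $\mathbb R^d/N_z$. This number is continuous in $z$ and is a sum of $\rho$ eigenvalues of $C$. It has finitely many possible values, so it is constant on $O$.

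For $v\in E_2$, define

$$C_vu=\Pi_3[u,v]\quad(u\in E_1),\qquad C'_vw=\Pi_1[w,v]\quad(w\in E_3),$$

and extend both maps by zero on the other eigenspaces. By (12) they preserve each $N_z$. Hence the bilinear form

$$\beta(v,v')=\operatorname{tr}_z(C'_{v'}C_v)$$

does not depend on $z\in O$. Again by (12), it vanishes whenever $v\in E_2\cap N_z$ for some $z\in O$. These subspaces equal $\Pi_2N_z$, so by diversity they span $E_2$. Thus $\beta=0$.

Summing over $I_z$-orthonormal bases of the three quotient spaces gives

$$0=\sum_v\beta(v,v)=\sum_{u,v,w}I_z([u,v],w)\,I_z([w,v],u).$$

The right side is a nonzero multiple of the inner product of the tensors $a_3$ and $a_1$. By symmetry, $a_1,a_2,a_3$ are pairwise orthogonal. All coefficients in (11) are nonzero, so all three tensors vanish.

*Step 4: product coordinates.* We have shown that $\Pi_l[U_i,U_j]$ lies in $N_z$ for every $z\in O$, so it is zero. Hence $[E_i,E_j]\subseteq E_i+E_j$ on $B_1$, and by analyticity on $B$. For $k\le2$ this inclusion needs only (10).

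Each distribution $\bigoplus_{j\ne i}E_j$ is therefore involutive. The Frobenius theorem gives it $\dim E_i$ independent analytic first integrals, which we take as the block $t_i$. Together the blocks form local coordinates with the required directions. Applying (10) to coordinate fields from different blocks shows that the mixed derivatives of $\ell_x$ vanish. So $\ell_x=\sum_i\ell_x^i(t_i)$. □

### A.4 Free class weights rule out a splitting

We use Borel's theorem [19, Chapter VII]: the exponentials of finitely many entire functions with pairwise nonconstant differences are linearly independent over $\mathbb C$. The version in several variables follows by restriction to a generic line. Step 1 below is a direct form of the finite-type argument for infinitesimal automorphisms [14].

**Proof of Proposition 2.6** Suppose $k\ge2$. Merge all blocks after the first, so that $p=f_1f_2$ near $t_0$, with projections $\Pi_1,\Pi_2$ onto $E_1,E_2$.

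Fix a reference class $y_0$ and let $\eta_z=(\ell_{y,z}-\ell_{y_0,z})_{y\ne y_0}$ be the logits. Since the class weights are free, each $\kappa\in\mathbb R^{|Y|-1}$ has an analytic vector field $U_\kappa$ with $U_\kappa\eta_z=\kappa$ for all $z$. In particular, every $\eta_z$ is a submersion, with kernel $N_z$.

*Step 1: a finite-dimensional space of vector fields.* Let $\mathcal G$ be the space of germs at $t_0$ of analytic vector fields $U$ such that, for every $z\in\Omega$,

$$U\eta_z=\varphi_z\circ\eta_z$$

for some analytic germ $\varphi_z$. Let $R$ be the lowest nonzero homogeneous Taylor term of some $U\in\mathcal G$. Comparing terms of that degree shows that $D\eta_z(t_0)R$ is constant along $N_z$.

Write $Z=\{z_1,\dots,z_N\}$, so that $\bigcap_jN_{z_j}=0$ at $t_0$. The intersection stays zero when each $z_j$ is replaced by any $z_j'$ in a small neighborhood $O_j$. For $v_j\in N_{z_j'}$, the polynomial $\partial_{v_1}\cdots\partial_{v_N}R$ is annihilated by every $D\eta_{z_j'}(t_0)$, and so it vanishes.

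By diversity, the admissible vectors $v_j$ span $\mathbb R^d$ for each $j$. Multilinearity then gives $\deg R<N$. An element of $\mathcal G$ is thus determined by its Taylor terms of degree below $N$, and $\mathcal G$ is finite-dimensional.

*Step 2: the factors are entire in the logits.* Since $\Pi_1$ preserves $N_z$, we can write locally

$$\log\frac{f_1(y,z,t)}{f_1(y_0,z,t)}=F_{z,y}(\eta_z(t))$$

with $F_z$ analytic and $F_{z,y_0}=0$. The field $\Pi_1U_\kappa$ lies in $\mathcal G$, with $\varphi_z=\partial_\kappa F_z$. Taking the bracket with $U_\kappa$ preserves $\mathcal G$ and replaces $\varphi_z$ by $\partial_\kappa\varphi_z$.

The derivatives of $F_z$ therefore span a finite-dimensional space that is closed under differentiation. Their values at the base point grow at most exponentially with the order. Hence $F_z$ extends to an entire function.

*Step 3: the contradiction.* Let $\mathcal E_i=\{\partial_v\ell_{\cdot,z}:v\in E_i\}$, and choose $z$ so that both spaces are nonzero at $t_0$. Because $\eta_z$ is a submersion, they are orthogonal complements among the mean-zero functions on $Y$ under $p(\cdot|z,t)$.

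Call $y$ and $y'$ equivalent if $F_{z,y}-F_{z,y'}$ is constant. Since $\mathcal E_1\ne0$, there are at least two equivalence classes. Let $S$ be one of them.

For $t,t'$ near $t_0$, the product coordinates give $\sum_yf_1(y,z,t')f_2(y,z,t)=1$. Differentiate in $t$ along $v\in E_2$ and put $c_y=\partial_vf_2(y,z,t)$. As $t'$ varies, we obtain

$$\sum_yc_y\,e^{F_{z,y}}=0$$

on an open set, and hence everywhere. By Borel's theorem the part of this sum over $S$ vanishes. At $t'=t$ this says that $\partial_vp(S|z,t)=0$. The centered indicator of $S$ is therefore orthogonal to $\mathcal E_2$, so it belongs to $\mathcal E_1$ for all $t$ near $t_0$.

Exchanging the two factors gives a nonempty proper subset $S'\subset Y$ whose centered indicator belongs to $\mathcal E_2$. Orthogonality now yields

$$p(S\cap S')=p(S)\,p(S')$$

for all $p$ in an open subset of the probability simplex on $Y$. The left side is affine in $p$, while the right side is a product of two nonconstant affine functions. This is impossible, so $k=1$. □
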